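\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Call Centers with Non-Identical Reconnects Can Be Congested in Steady State at Arbitrarily Small Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fluid model of a call center with redials and reconnects due to Ding, Remerova, van der Mei and Zwart, the stationary point has no abandonments when the load, reconnects included, is below one. We ask how far this criterion extends when mean handling times and Erlang reconnect delays may depend on the customer's class and on the number of conversations already held. The center is still one first-come first-served pool with Poisson fresh arrivals and exponential handling, patience and redial times. No condition on the load alone survives. For every $\varepsilon>0$ we construct a center with load below $\varepsilon$ in which, in steady state and in the many-server limit, the abandonment probability stays positive and at least a fraction $1-\varepsilon$ of the customers is lost. The example uses nearly deterministic reconnect delays, very unequal mean handling times, and customers who need many conversations. We also give a matching sufficient condition. Define the weighted load by counting every $k$th conversation $k+1$ times. If it is below one, then steady-state waiting and abandonment vanish in the limit. Our example has weighted load below $1+\varepsilon$, so the constant one is best possible.
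\end{abstract}

\section{Introduction}

A considerable part of the traffic in a call center comes from customers who have called before. Some gave up waiting and try again (redials), and others have spoken to an agent and need another conversation (reconnects). Ding, Remerova, van der Mei and Zwart \cite{ding} derive the fluid limit of a many-server model with both features. Its stationary point is governed by the load $\hat\rho=\lambda/((1-q)s\mu)$, where $\lambda$ is the fresh arrival rate, $q$ the reconnect probability, $s$ the number of agents and $\mu$ the service rate. If $\hat\rho<1$, the stationary point has no queue and no abandonments. This agrees with the many-server limit of the Erlang A model \cite{garnett}. It suggests that, to first order, reconnects matter only through the work that they add.

In \cite{ding}, all conversations have the same mean length and all reconnect delays have the same exponential distribution. In practice, a follow-up call need not resemble a first call, and a customer may be told when to call back. Daw, Pache and Zhou \cite{daw}, for instance, use four different orbits to describe a call center for public benefits. Both staffing at loads below one and the relation between handling times and reconnects are named in \cite{ding} as subjects for further study.

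In this paper we answer the following question: ``If successive conversations are not identical, how many agents guarantee that a large call center is free of congestion?'' We let the mean handling time and the reconnect delay depend on the customer's class and on the number of the conversation, and we allow Erlang delays. In this model, no multiple of the offered load is enough. The steady-state abandonment probability can stay positive in the many-server limit at an arbitrarily small load. A sufficient condition is that the \emph{weighted load}, in which every $k$th conversation counts $k+1$ times, is below one (Theorem~\ref{th:upper}). This threshold cannot be raised, even among centers of arbitrarily small load (Theorem~\ref{th:lower}). The results do not contradict \cite{ding}. They show that its load criterion depends on its assumptions about handling times and delays.

The cause of the congestion is synchronization. Customers who wait behind the same batch of long calls are answered together, so they call back together, and in the end they form a batch of long calls themselves. Once started, this cycle lasts for a time that is exponential in the number of agents (Theorem~\ref{th:meta}). That alone says nothing about the steady state, because an uncongested period may last even longer. We therefore add a small class of customers who can start the cycle through a rare fluctuation, and who almost never reach their long call while the cycle is running. Congestion then becomes much easier to start than to stop.

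Several earlier works are related. For many-server queues with abandonment and without feedback, Atar, Kang, Kaspi and Ramanan \cite{atar} give conditions under which the stationary distributions converge to the fluid equilibrium. Bramson \cite{bramson} shows that first-in first-out networks with many stations can be unstable at arbitrarily small load, and Andrews \cite{andrews} proves this in a deterministic session model. We borrow from Bramson the use of many quick services together with a slow one. Our system has a single queue and is always stable, so the question here concerns its stationary distribution. Floyd and Jacobson \cite{floyd} describe how a cluster of periodic messages that delay each other acquires a longer period and absorbs other messages. Our cycle works in the same way. Oscillating fluid limits are known for an overloaded pool with deterministic service \cite{liu} and for two pools under an overload control \cite{perry}.

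The closest work is that of Rybko, Shlosman and Vladimirov \cite{rybko}. They construct a closed mean-field network with priorities whose limit oscillates at high load, so that the equilibrium is not a global attractor. They remark that the strongest counterexample would be one in which the stationary distributions do not converge to the equilibrium, and they do not prove this there. Theorem~\ref{th:lower} is a statement of that stronger kind, for a different model. We know of no earlier one for a single first-come first-served pool with load below one and state-independent customer behavior. Comparing the exponential costs of entering and leaving a regime is the classical method of Freidlin and Wentzell \cite{fw}, although we need only elementary estimates. Theorem~\ref{th:upper} is similar in spirit to the delay bound of Charny and Le Boudec \cite{charny}, which requires a load of order one over the number of hops.

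Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:construction} presents the construction, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Model description}\label{sec:model}

A \emph{center} is a sequence of systems indexed by $n$. The $n$th system has $n$ agents and one queue, which is served in order of arrival. Fresh customers of class $c$ arrive according to a Poisson process of rate $n\lambda_c$. We call the time of a customer's first call his \emph{birth}.

A class $c$ customer needs $K_c$ conversations. The handling time of the $k$th is exponential with mean $m_{c,k}$. If $k<K_c$, he reconnects after an Erlang (possibly exponential) delay, whose distribution may depend on $c$ and $k$. A waiting call abandons at rate $\theta>0$. With probability $p\in[0,1)$ the customer then redials for the same conversation, after an exponential time of rate $\delta>0$. Otherwise he is \emph{lost}. All these variables are independent, and no parameter depends on $n$.

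We allow countably many classes, provided that $\sum_c\lambda_cK_c<\infty$, that the mean handling times and mean delays are bounded, and that $m_*:=\inf m_{c,k}>0$. The model of \cite{ding} is the case of a geometric number of conversations with identical means and identical exponential delays. The \emph{load} and the \emph{weighted load} are
\[
\hat\rho:=\sum_c\lambda_c\sum_{k=1}^{K_c}m_{c,k},
\qquad
\tilde\rho:=\sum_c\lambda_c\sum_{k=1}^{K_c}(k+1)\,m_{c,k}.
\]
The long-run utilization of the agents is at most $\hat\rho$.

We attach all randomness to the customers as \emph{marks}. For each conversation, a customer carries a handling time, the subsequent reconnect delay (if any), and a geometric number of permitted attempts, each with a patience time and a redial delay. Let $\ell$ be the sum of all these times. A customer born at $b$ is gone by time $b+\ell$, and we call $[b,b+\ell]$ his \emph{span}. The spans form an $M/G/\infty$ queue with finite load. If births take place on the whole real line, this queue is empty at arbitrarily early times, and building the system from those times gives its stationary version. In this version, let
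\begin{itemize}
\item $\mathrm{DP}_n$ be the long-run fraction of calls that find all agents busy,
\item $\mathrm{AP}_n\le\mathrm{DP}_n$ be the long-run fraction of calls that abandon,
\item $\mathrm{LP}_n$ be the long-run fraction of customers who are lost.
\end{itemize}

Let $F(t)$ be the first time, from $t$ on, at which fewer than $n$ of the calls that arrived up to and including time $t$ are waiting or in service. The \emph{offered wait} is $W(t):=F(t)-t$. The function $F$ is nondecreasing. A call that arrived by time $t$ has left the queue by time $F(t)$, and a call that arrives after $t$ is not answered before $F(t)$. The \emph{work} of a call is its handling time divided by $n$.

\section{Load conditions}\label{sec:results}

\subsection{The model under stationarity}

A customer who is delayed before his $k$th conversation may hold that conversation and all later ones at other times than planned. The $k$th conversation can therefore be displaced in $k$ ways. Adding the work that is not displaced leads to the weights $k+1$.

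\begin{theorem}\label{th:upper}
If $\tilde\rho<1$, then $\mathrm{DP}_n$, $\mathrm{AP}_n$ and $\mathrm{LP}_n$ tend to $0$ as $n\to\infty$.
\end{theorem}
\begin{proof}
See Appendix A.1.
\end{proof}

For a particular center this condition may be conservative. Our main result is that, as a general condition, it is sharp.

\begin{theorem}\label{th:lower}
For all $\varepsilon\in(0,1)$, $p\in[0,1)$ and $\delta>0$, there is a center with three classes and these redial parameters such that $\hat\rho<\varepsilon$ and $\tilde\rho<1+\varepsilon$, while
\[
\liminf_{n\to\infty}\mathrm{AP}_n>0
\qquad\text{and}\qquad
\liminf_{n\to\infty}\mathrm{LP}_n\ge1-\varepsilon .
\]
\end{theorem}
\begin{proof}
See Appendix A.5.
\end{proof}

Thus the supremum of $\limsup_n\mathrm{LP}_n$ over all centers with $\tilde\rho\le a$ is $0$ for $0<a<1$ and is $1$ for $a>1$. Over all centers with $\hat\rho\le a$, it is $1$ for every $a>0$. Our lower bound on $\mathrm{AP}_n$ does not depend on $n$, but it is very small. The fraction of lost customers is large because most customers in the example need many conversations.

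\subsection{The model after a disturbance}

Congestion that persists after a temporary disturbance needs only one class, and we can describe it in more detail.

\begin{theorem}\label{th:meta}
Let $0<\rho\le1/200$, $k_0:=\lceil1/\rho\rceil+52$ and $K\ge k_0$. For all $\varepsilon>0$, $p\in[0,1)$ and $\delta>0$, there are a center with one class, $K+1$ conversations per customer and $\hat\rho\le\rho+\varepsilon$, and a constant $c>0$, with the following property. Start the $n$th system empty, and add $K$ suitable batches of extra calls, each of work at most $2\rho$, at suitable stopping times. For large $n$, with probability at least $1-e^{-cn}$, all batches are added by time $2K$, and for every $t\in[0,e^{cn}]$:
\begin{enumerate}[(i)]
\item $W$ exceeds $\rho/2$ somewhere in $[t,t+2]$;
\item at least a fraction $1-\rho$ of the customers born in $[t,t+1]$ wait longer than $\rho/2$ before each of the conversations $k_0+1,\dots,K$.
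\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.4.
\end{proof}

If $\rho$ is small and $K\rho$ is large, nearly every conversation is preceded by a wait longer than $\rho/2$, although the agents are nearly always idle.

\section{Construction of the examples}\label{sec:construction}

Fix $\rho$, $k_0$ and $K$ as in Theorem~\ref{th:meta}, and put
\[
\omega:=10\rho^2,\qquad \eta:=20\rho^2,\qquad \xi:=\frac{\rho^3}{3K},\qquad
w_j:=3\rho\omega(1+\rho)^{\min\{j,k_0\}-1}.
\]
Since $(1+\rho)^{k_0-1}\le e^{1+52\rho}<4$, we have
\begin{equation}\label{eq:w}
w_j\le\rho^2\quad(j\ge1),\qquad w_j=3\rho\omega+\rho\sum_{i<j}w_i\quad(j\le k_0).
\end{equation}

\subsection{The cycle}

We first describe the idea. Each customer has $K$ conversations of negligible length, separated by delays of about $1+\eta$. After a delay of about $1$, he has a final conversation, which carries almost all his work. Suppose that a batch of final calls blocks the agents for a time $\rho$. The short calls that arrive in the meantime are all answered when the block ends. Those callers who now need a final call return one time unit later and form the next block. The others return slightly later and wait behind it.

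The blocks thus have period about $1+\rho$, whereas a customer who does not wait has period $1+\eta$. He moves by $\rho-\eta$ per period relative to the blocks, and runs into one within about $1/\rho$ calls. Hence almost every customer is captured before his final call, and the blocks keep their size.

To make this precise, consider a sample path on which some customers are designated as \emph{regular}, and some calls arriving at times $t\ge0$ as \emph{triggers}. We require the following.
\begin{itemize}
\item A regular customer needs $K+1$ conversations. Each has handling time at most $\xi$, and his patience at the first attempt for each exceeds $1$. His first $K-1$ reconnect delays lie in $[1+\eta,1+\eta+\xi]$, and the last one lies in $[1,1+\xi]$. His calls for the first $K$ conversations are called \emph{short}, and the call for the last is called \emph{final}.
\item A trigger has handling time at most $\xi$ and patience above $1$, and is not followed by a reconnect.
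\end{itemize}
All remaining calls are \emph{other} calls. Define
\[
t_1:=0,\qquad r_j:=F(t_j+\omega),\qquad t_{j+1}:=r_j+1 .
\]
\emph{Round} $j$ is the interval $[t_j,t_{j+1})$, and \emph{window} $j$ is $[t_j,t_j+\omega]$. Let $e_j$ be the first time, from $t_j+\omega$ on, at which an agent is idle. Then $r_j\le F(e_j)=e_j$.

\begin{definition}
Round $j$ is \emph{good} if
\[
\text{(a) }\ \rho\le r_j-t_j\le4\rho,\qquad
\text{(b) }\ e_j\le r_j+\omega-2\xi,\qquad
\text{(c) }\ W\le w_j\text{ on }[e_j,t_{j+1}).
\]
\end{definition}

A good round has length between $1+\rho$ and $1+4\rho$. On such a round $W\le5\rho$, and $W(t_j+\omega)>\rho/2$.

\begin{lemma}\label{lem:round}
Suppose that rounds $1,\dots,j-1$ are good and that the following hold.
\begin{enumerate}
\item[(H0)] All calls that arrived before time $0$ have left the queue by time $\xi$, and those made by regular customers waited at most $\xi$.
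\item[(H1)] Other calls receive at most $\xi n$ units of service during $[t_j,t_j+3]$.
\item[(H2)] For every interval $I\subset[t_j-2K,t_j+2]$ with $|I|\le2$, the final conversations of the regular customers born in $I$ have total work at most $\rho|I|+\xi$, and at least $\rho|I|-\xi$ if $I\subset[0,\infty)$. The short conversations of the regular customers born in $[t_j-2K,t_j+2]$ have total work at most $\xi$.
\item[(H3)] If $j\le K$, the triggers that arrive in round $j$ before time $t_j+2$ all arrive in window $j$, and their total work lies in $[3\rho/2,2\rho]$. If $j>K$, no trigger arrives in round $j$.
\end{enumerate}
Then round $j$ is good.
\end{lemma}
\begin{proof}
See Appendix A.2.
\end{proof}

\subsection{The class that sustains the cycle}

Let $\theta\le1$ and $0<\sigma\le\xi\theta$. \emph{Class 1} has $\lambda_1=\rho/\sigma$ and needs $K+1$ conversations. The handling times are $\sigma\theta U_1,\dots,\sigma\theta U_K$ and $\sigma U_{K+1}$, where the $U_k$ are exponential with mean $1$. The reconnect delays are Erlang with $\lceil1/\theta\rceil$ phases. The first $K-1$ have mean $1+\eta+\xi/2$, and the last has mean $1+\xi/2$. The load of this class is $\rho(1+K\theta)$, whatever the value of $\sigma$.

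A class 1 customer is \emph{typical} if all $U_k\le1/\theta$, and his patience times and reconnect delays are as required of a regular customer. His handling times are then at most $\xi$. Let $\ell'$ be the sum $\ell$ with each patience time replaced by $1$ and each handling time replaced by $U_k$. For a customer born at $b$, we call $[b,b+\ell']$ his \emph{reduced span}. If he is present at time $t$, and none of his calls before $t$ spent more than one time unit in the queue, then $t$ lies in his reduced span.

\begin{lemma}\label{lem:class1}
For every sufficiently small $\theta$ there is a $\kappa>0$ such that, for all $\sigma\le\xi\theta$, $n\ge1$ and $H\ge1$, the following hold for all $t\in[0,H]$, outside an event of probability at most $\kappa^{-1}He^{-\kappa n/\sigma}$.
\begin{enumerate}[(i)]
\item The typical customers satisfy the bounds in (H2), with $t$ in place of $t_j$.
\item The atypical customers whose reduced spans meet $[t,t+3]$ have total work at most $\xi/4$.
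\item For every interval $I$ of length $\omega$, at least a fraction $1-\rho$ of the class 1 customers born in $[t,t+1]$ are typical and born outside $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.3.
\end{proof}

The constant $\kappa$ does not depend on $\sigma$. By decreasing $\sigma$ we can therefore make the exponent as large as we wish without changing the load.

\subsection{The classes that start and expose the cycle}

Put $Y:=4K/\xi$. Let $J$ be an integer, let $L:=YJ^2$, and let $0<\tau\le1$.

\emph{Class 2} has $\lambda_2=J^{-2}$ and needs $J+1$ conversations. The first $J$ have mean $\tau$ and the last has mean $1$. The reconnect delays are exponential. The first $J-1$ have mean $1$ and the last has mean $L$. The customers in this last delay form the \emph{reservoir}. In an uncongested system it holds about $Yn$ customers, who will act as triggers.

\emph{Class 3} has rate $\lambda_3$ and needs $J_3$ conversations of mean $\tau$, with exponential reconnect delays of mean $1$. Its only role is to turn recurrent congestion into a large fraction of lost customers.

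For both classes we write a handling time of mean $\tau$ as $\tau U$, and we compute spans with $U$ in its place. This only lengthens the spans, and makes them independent of $\tau$.

For $x,T>0$, an \emph{$(x,T)$-run} consists of $\lceil16T/x\rceil+2$ consecutive conversations of mean $\tau$, each followed by a delay of mean $1$, with the following marks. In each of them only one attempt is permitted, the patience is below $x/4$, $U<x/8$, and the subsequent delay lies in $[x/16,x/8]$.

\begin{lemma}\label{lem:run}
If a customer makes the first call of an $(x,T)$-run at time $u$ and is not lost during the run, then its last call takes place after $u+T$, and $W\le x$ on $[u,u+T]$. For fixed $x,T,\theta$ and $p$, the probability that the marks of a class 2 (class 3) customer contain no $(x,T)$-run decays exponentially in $J$ (in $J_3$), and does not depend on $\sigma$, $\tau$ or $n$.
\end{lemma}
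\begin{proof}
See Appendix A.3.
\end{proof}

We will see that the reservoir produces the triggers with probability at least $e^{-O(n\log J)}$. While the cycle is running, a new class 2 customer can reach his long call only if his marks contain no suitable run. The probability that enough of them do so to disturb a given round is $e^{-\Omega(nJ)}$. This gap is the basis of Theorem~\ref{th:lower}.

\section{Conclusion}\label{sec:conclusion}

We have studied a call center with redials and reconnects in which mean handling times and Erlang reconnect delays depend on the class and on the number of the conversation. In this model a small load does not ensure that a large system is uncongested in steady state. A weighted load below one does, and the constant one cannot be increased.

Three questions remain. First, we have not settled the boundary case $\tilde\rho=1$. Second, class 1 relies on nearly deterministic reconnect delays, and we do not know whether $\hat\rho<1$ suffices when all delays are exponential. Third, our proof shows that long uncongested periods are rare in steady state, but it does not identify the congested regime that dominates. It would be interesting to know whether the limiting steady-state service level can be close to zero at small load.

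\section*{Appendices}

\subsection*{Appendix A.1: Proof of Theorem~\ref{th:upper}}

Choose $h>0$ with $\tilde\rho+3h/m_*<1$, and divide time into slots $[ih,(i+1)h)$. A slot is \emph{full} if all agents are busy at some moment in it. Let $\Phi$ be the event that slot $0$ is full, and let $\beta_n:=\p(\Phi)$.

The \emph{ideal schedule} of a customer is the one that he would follow if he never waited. It depends only on his birth and his marks. He becomes \emph{disturbed} at his first call that finds all agents busy. This call takes place at its ideal time and in a full slot. Let $X(t)$ be the number of agents serving disturbed customers, and let $Z(t)$ be the number of conversations in progress at time $t$ in the ideal schedules.

For each ideal call in slot $0$, add up the handling times of that conversation and of all later conversations of the same customer. Let $V$ be the total over these calls. The input of the $n$th system is a superposition of $n$ independent copies of the input of the first. By the law of large numbers,
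\[
\frac Vn\to h\sum_c\lambda_c\sum_k k\,m_{c,k}=h(\tilde\rho-\hat\rho),
\qquad
\frac1n\int_h^{2h}Z(t)\,dt\to h\hat\rho
\qquad\text{in }L^1 .
\]
By stationarity, the expected service given to disturbed customers in one slot equals the expected total service given, after their disturbance, to the customers who become disturbed in slot $0$. Hence
\begin{equation}\label{eq:up}
\E\int_h^{2h}X(t)\,dt\le\E[V;\Phi]=nh(\tilde\rho-\hat\rho)\beta_n+o(n).
\end{equation}

Conversations end at a total rate of at most $n/m_*$. So, with probability tending to $1$, at most $3hn/m_*$ of them end in $[0,2h]$. If also $\Phi$ occurs, then $X(t)\ge n-3hn/m_*-Z(t)$ on $[h,2h]$. Therefore
\begin{equation}\label{eq:low}
\E\int_h^{2h}X(t)\,dt\ge nh(1-3h/m_*-\hat\rho)\beta_n-o(n).
\end{equation}
Together, \eqref{eq:up} and \eqref{eq:low} give $(1-3h/m_*-\tilde\rho)\beta_n\le o(1)$, so $\beta_n\to0$.

The number of ideal calls in slot $0$, divided by $n$, is uniformly integrable. So the fraction of customers who become disturbed tends to $0$, and this fraction bounds $\mathrm{LP}_n$. The number of calls of a customer is at most his total number of permitted attempts, which is integrable and whose distribution does not depend on $n$. Hence the customers who become disturbed make calls at rate $o(n)$. The total call rate is at least $n\sum_c\lambda_c$, so $\mathrm{AP}_n\le\mathrm{DP}_n\to0$. \qed

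\subsection*{Appendix A.2: Proof of Lemma~\ref{lem:round}}

In this proof, a \emph{main} call is a trigger or a call of a regular customer. A main call that arrives before $t_j$ waits at most $5\rho$, so it does not abandon. Let $t^*$ be the minimum of $t_{j+1}$, $t_j+2$, and the first time at which a main call abandons. Then $t^*\ge t_j+1$. Put $R:=[t_j,t^*)$. For an interval $I\subset R$, let $A(I)$ be the work of the main calls that arrive in $I$.

\medskip\noindent\emph{Step 1: the movement of a regular customer.}
In any round $i$, a call that arrives after the window is not answered before $r_i$. The customer's next conversation is therefore not requested before $t_{i+1}$.

Now let round $i$ be good. A call at time $t$ in this round has \emph{position} $y=t-t_i$. It is \emph{caught} if $t\in(t_i+\omega,e_i]$, and \emph{free} if $t>e_i$. By (a), every call with position in $(\omega,\rho]$ is caught. Consider a short call in round $i$, and let $t_{i+1}+y'$ be the time of the customer's next call.
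\begin{itemize}
\item A call in the window is answered by time $r_i$. The next call comes after window $i$, and $y'\le\eta+2\xi$.
\item A caught call is answered in $[r_i,e_i]$. By (b), $y'\in[\eta,\eta+\omega]$ if the next call is short, and $y'\in[0,\omega]$ if it is final.
\item A free call waits at most $w_i$. We have $y'\ge0$, and $y'\ge\eta$ if the next call is short. Since $w_i+2\xi\le\eta$,
\begin{equation}\label{eq:drift}
y'\le y-(r_i-t_i)+2\eta\le\min\{1+2\eta,\ y-\rho+2\eta\}.
\end{equation}
\end{itemize}

The \emph{entry call} of a regular customer is his first call at or after time $0$. If he was born before time $0$, it takes place by time $1+2\eta$, by (H0). He is a \emph{stray} if his entry call lies in a window. Since $\omega<\eta$ and $2\eta<\rho$, the following facts hold up to time $t^*$.

\begin{enumerate}
\item[(P1)] Between his entry call and his final call, a customer skips no round. After a call outside the windows, his later calls fall in successive later rounds, and none of his later short calls lies in a window. Thus a non-stray calls once per round. A stray does the same, except that he may call twice in one of the rounds.
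\item[(P2)] In good rounds, a caught call is followed only by caught short calls, with positions in $[\eta,\eta+\omega]$, and by a final call in a window. If the $k_0$th call of a non-stray, counted from his entry call, is short and lies in a good round, then it is caught.
\end{enumerate}

For the last claim, we may assume that his first $k_0-1$ calls are free. By \eqref{eq:drift}, the next call has position at most $1+2\eta-(k_0-2)(\rho-2\eta)$. This is at most $2\eta<\rho$, because
\[
(k_0-2)(\rho-2\eta)\ge(1/\rho+50)(\rho-40\rho^2)=1+10\rho-2000\rho^2\ge1 .
\]

\medskip\noindent\emph{Step 2: the work that arrives in $R$.}
If the entry call of a customer is for conversation $k$ and lies in round $i$, we place him in \emph{cohort} $i+K+1-k$. By (P1), the final calls in $R$ come from cohort $j$ and from the strays of cohort $j+1$.

Let $l\in\{j,j+1\}$, and consider the members of cohort $l$ who enter before $t^*$. If $l>K$, they were born in the good round $l-K$, and the strays among them in its window. If $l\le K$, they were born before time $0$, and they enter during $[0,1+2\eta]$ with a call for conversation $K+2-l$. By (H0), the time from birth to entry is then a constant plus an error in $[0,3K\xi]=[0,\rho^3]$. In both cases the births lie in an interval of length at most $1+4\rho$, and those of the strays lie in an interval of length at most $\omega+\rho^3$.

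A short call before $t_j$ is followed by the next call within two time units. So every regular customer who calls in $R$ was born in $[t_j-2K,t_j+2]$. Now (H2) and (H3) give
\begin{equation}\label{eq:total}
A(R)\le\big(\rho(1+4\rho)+\xi\big)+\big(\rho(\omega+\rho^3)+\xi\big)+\xi+2\rho\le3.1\rho .
\end{equation}

Next, let $I\subset R$ be an interval that lies after window $j$. It contains no triggers. The short calls and the final calls of strays contribute at most $2\rho\omega+2\rho^4+3\xi$ to $A(I)$. Suppose that a non-stray makes his final call in $I$. By (P2), all his earlier calls since entry were free, and there were fewer than $k_0\le K$ of them. Hence he was born before time $0$, and $j\le k_0$. The time from his birth to his final call is $(K-1)(1+\eta)+1$, plus an error in $[0,\rho^3+\sum_{i<j}w_i]$. By (H2), such calls contribute at most
\[
\rho\Big(|I|+\rho^3+\sum_{i<j}w_i\Big)+\xi
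\]
if $j\le k_0$, and nothing otherwise. Using \eqref{eq:w} and $3\rho^4+6\xi\le\rho\omega$, we obtain in both cases
\begin{equation}\label{eq:smooth}
A(I)\le\rho|I|+w_j-2\xi .
\end{equation}

\medskip\noindent\emph{Step 3: a workload inequality.}
Let $I\subset R$ be an interval, and let $v\in[t_j,t_j+2]$. Suppose that all calls that arrived before $I$ have left the queue by time $v$. Suppose also that, throughout $[v,v')$, all agents serve calls that arrived before or in $I$. Then
\begin{equation}\label{eq:work}
v'-v\le A(I)+2\xi .
\end{equation}
Indeed, consider the service given during $[v,\min\{v',v+1\})$. Other calls receive at most $\xi n$, by (H1). At most $n$ of the main calls that arrived before $I$ are present at time $v$, and they receive at most $\xi n$ in total. The remaining main calls receive at most $nA(I)$. So $\min\{v'-v,1\}\le A(I)+2\xi$, and the right side is below $1$ by \eqref{eq:total}.

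\medskip\noindent\emph{Step 4: round $j$ is good.}
We start with the upper bound in (a), for which we may assume that $W(t_j+\omega)>0$. Let $u\ge t_j$ be minimal such that all agents are busy on $I:=[u,t_j+\omega]$. If $u>t_j$, there is no queue just before $u$, and we take $v=u$. If $u=t_j$, we take $v=t_j+\rho^2$. All earlier calls have left the queue by then, by (H0) if $j=1$ and by (c) for round $j-1$ otherwise. In both cases $v\le t_j+\omega$, and \eqref{eq:work} gives
\[
r_j\le t_j+\omega+3.1\rho+2\xi\le t_j+4\rho .
\]

It follows that every main call in window $j$ is answered by time $r_j$ and completed by time $r_j+\xi$. Hence $r_j-t_j\ge A([t_j,t_j+\omega])-\xi$. If $j\le K$, this is at least $3\rho/2-\xi\ge\rho$, by (H3). If $j>K$, consider the regular customers born in $(t_{j-K}+\omega,t_{j-K+1})$. By (P1) and (P2), they all make their final calls in window $j$. So (H2) gives
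\[
r_j-t_j\ge\rho(1+\rho-\omega)-2\xi\ge\rho .
\]
This proves (a).

Suppose that (b) fails, and put $v':=r_j+\omega-2\xi$. Then all agents are busy on $[r_j,v')$. Apply \eqref{eq:work} with $v=r_j$ and $I=(t_j+\omega,v']$, and note that $|I|\le4\rho$. By \eqref{eq:smooth}, we get $\omega-2\xi\le4\rho^2+w_j\le5\rho^2$, which is false. This proves (b).

The main calls that arrive in $[t_j,e_j]$ are answered by time $e_j\le t_j+5\rho$. Later ones cannot abandon before $e_j+1\ge t_{j+1}$. Also $t_{j+1}<t_j+2$. Hence $R$ is the whole of round $j$. Let $t\in[e_j,t_{j+1})$ with $W(t)>0$, and let $u\in(e_j,t]$ be minimal such that all agents are busy on $[u,t]$. By \eqref{eq:work} with $v=u$ and $I=[u,t]$, and by \eqref{eq:smooth},
\[
F(t)-u\le\rho(t-u)+w_j .
\]
Therefore $W(t)\le w_j$, which proves (c). \qed

\subsection*{Appendix A.3: Proofs of Lemmas~\ref{lem:class1} and~\ref{lem:run}}

\begin{proof}[Proof of Lemma~\ref{lem:class1}]
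Put $N:=n/\sigma$. Class 1 customers are born at rate $\rho N$. The work of a conversation is $\theta U_k/N$ for $k\le K$, and $U_{K+1}/N$ for the last one. The joint distribution of the $U_k$, of $\ell'$ and of the event of being typical does not depend on $\sigma$ or $n$. As $\theta\to0$, the probability of being atypical tends to $0$, while all moments of $\ell'$ stay bounded.

Divide time into cells of length $h:=\xi/8$. Consider the following conditions, for all cells that meet $[-2K,H+2]$ and all integers $i\in[0,H]$.
\begin{enumerate}[(1)]
\item The final work of the typical customers born in the cell differs from $\rho h$ by at most $h\xi/8$.
\item The short work of the customers born in $[i-2K,i+3]$ is at most $\xi$.
\item The total work of the atypical customers whose reduced spans meet $[i,i+4]$ is at most $\xi/4$.
\item The number of births in the cell, divided by $\rho hN$, is at most $1+\rho/10$. For typical births, this ratio is at least $1-\rho/5$.
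\end{enumerate}
The means of the quantities in (1), (2) and (3) are
\[
\rho h\,\E[U_{K+1};\text{typical}],\qquad
\rho(2K+3)K\theta,\qquad
\rho\,\E\Big[(\ell'+4)\sum_kU_k;\text{atypical}\Big].
\]
As $\theta\to0$, they tend to $\rho h$, $0$ and $0$. The means in (4) tend to $1$. So for small $\theta$ every mean satisfies its condition strictly.

Fix such a $\theta$. Each quantity is $1/N$ times a compound Poisson variable whose jump measure is $N$ times a fixed finite measure with an exponential moment. By Chernoff's bound, each condition fails with probability at most $2e^{-\kappa_0N}$, where $\kappa_0>0$ does not depend on $\sigma$, $n$ or $H$. There are $O(H)$ conditions, which gives the stated probability.

An interval $I$ is covered by cells of total length at most $|I|+2h$, and it contains cells of total length at least $|I|-2h$. So (1) and (2) imply (i). Condition (3) implies (ii). By (4), the fraction in (iii) is at least
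\[
\frac{(1-\omega-4h)(1-\rho/5)}{(1+2h)(1+\rho/10)}\ge1-\rho. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
As long as the customer is not lost, successive calls of the run are at least $x/16$ and less than $x/2$ apart. So the last one takes place after $u+T$. Suppose that $W(t)>x$ for some $t\in[u,u+T]$. The first call of the run after $t$ arrives before $t+x/2$, and it cannot be answered before $t+x$. It abandons, and the customer is lost, a contradiction.

A given block of $\lceil16T/x\rceil+2$ eligible conversations is a run with a positive probability that depends only on $x,T,\theta$ and $p$. Disjoint blocks are independent, which gives the second claim.
\end{proof}

\subsection*{Appendix A.4: Proof of Theorem~\ref{th:meta}}

Use class 1 alone, with $\theta$ so small that Lemma~\ref{lem:class1} applies and $\rho K\theta\le\varepsilon$, and with $\sigma=\xi\theta$. Designate the typical customers as regular. At each of the stopping times $t_1,\dots,t_K$, add $\lceil3\rho n/(2\xi)\rceil$ infinitely patient calls with handling time $\xi$. These are the triggers. Then (H3) holds, and (H0) is vacuous.

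Put $c:=\kappa/(3\sigma)$ and $H:=e^{cn}+2K+3$. For large $n$, the conclusions of Lemma~\ref{lem:class1} hold with probability at least $1-e^{-cn}$. Assume that they hold, that $t_j\le H$, and that the rounds before round $j$ are good. Part (i) of that lemma gives (H2). No call before $t_j$ waited longer than $1$, so part (ii) gives (H1). By Lemma~\ref{lem:round} and induction, all rounds with $t_j\le H$ are good. This gives $t_K\le2K$ and statement (i).

By (P2), a regular customer born outside the windows makes his calls $k_0+1,\dots,K$ at positions in $[\eta,\eta+\omega]$. Each of these calls waits at least $\rho-\eta-\omega>\rho/2$. An interval of length $1$ meets at most one window, so statement (ii) follows from Lemma~\ref{lem:class1}(iii). \qed

\subsection*{Appendix A.5: Proof of Theorem~\ref{th:lower}}

\noindent\emph{Step 1: choice of the parameters.}
We use classes 1, 2 and 3. The parameters are chosen in the following order, and each choice depends only on the earlier ones.

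\begin{enumerate}[(1)]
\item Take $\rho:=\varepsilon/200$ and $K:=k_0$, so that $\rho(K+2)\le1+55\rho$. Take $\theta$ so small that Lemma~\ref{lem:class1} applies, and that class 1 has load at most $2\rho$ and weighted load at most $1+60\rho$.

\item Define
\[
C:=2Y\log\frac{8e^3Y^2J^2}{\rho\omega},
\]
which grows logarithmically in $J$. Call a class 2 customer \emph{lucky} if his marks contain no $(\rho/2,5)$-run. The number of lucky customers whose spans meet a given interval of length $4$ is Poisson with mean $n\nu_J$, where $\nu_J=J^{-2}\,\E[\ell+4;\text{lucky}]$. Since $\E\ell^2=O(J^4)$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:run} show that $\nu_J$ decays exponentially in $J$. The probability that this number exceeds $\xi n/4$ is at most $(4e\nu_J/\xi)^{\xi n/4}$. Take $J$ so large that this bound is at most $e^{-(2C+3)n}$ for all $n$. As $\E\ell=L+O(J)$ for class 2, we may also require that $\lambda_2\E\ell\le Y+\xi/32$ and $(J+2)/J^2\le\rho$.

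\item Take $\sigma\le\xi\theta$ with $\kappa/\sigma\ge2C+3$.

\item Let $S$ be the time from the birth of a class 2 customer until he joins the reservoir, if he never waits. Let $\Gamma$ be his time in the reservoir. Take $x\in(0,\xi]$ so small and $T\ge2K$ so large that, for all $\tau\le1$,
\begin{equation}\label{eq:supply}
\lambda_2\,e^{-J\theta x}\,\E\big(\min\{\Gamma,T-S\}-Jx\big)^+\ge Y-\xi/32 .
\end{equation}
This is possible because $\lambda_2\E\Gamma=Y$ and $S$ is largest for $\tau=1$. We also require that $\lambda_1\E(\ell-T)^+\le\xi/16$, where now $\ell$ refers to class 1.

\item Take $\lambda_3:=2(\lambda_1+\lambda_2)/\varepsilon$. Take $J_3$ so large that the marks of a class 3 customer contain an $(x,T+1)$-run with probability at least $1-\varepsilon/4$.

\item Consider the customers of classes 2 and 3 whose spans meet a given interval of length $4$. The total handling time of their conversations of mean $\tau$ is $\tau$ times a compound Poisson variable. The jump measure of this variable is $n$ times a fixed finite measure with an exponential moment. By Chernoff's bound, we can take $\tau$ so small that the total exceeds $\xi n/4$ with probability at most $e^{-(2C+3)n}$. We also require that the conversations of mean $\tau$ contribute at most $\rho$ to $\tilde\rho$.
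\end{enumerate}

The resulting center has $\hat\rho\le4\rho<\varepsilon$ and $\tilde\rho\le1+62\rho<1+\varepsilon$. We work with its stationary version. Call an integer time $i$ \emph{calm} if $W\le x$ on $[i-T,i)$. In Steps 2--5 we prove that
\begin{equation}\label{eq:calm}
\p(0\text{ is calm})\to0\qquad\text{as }n\to\infty .
\end{equation}

\medskip\noindent\emph{Step 2: at a calm time the reservoir is filled.}
A \emph{leftover} is a customer present at time $0$ who is either of class 2 and outside the reservoir, or of class 1 and born before $-T$. Let $\mathcal E$ be the event that $0$ is calm, that the reservoir holds between $Yn/2$ and $2Yn$ customers at time $0$, and that there are at most $\xi n/4$ leftovers.

Consider the class 2 customers born at a time $b>-T$ such that $b+S<-Jx$ and $b+S+\Gamma>0$, and whose patience exceeds $x$ at the first attempt for each of the first $J$ conversations. If $0$ is calm, they are all in the reservoir at time $0$. Their number is Poisson, with mean at least $(Y-\xi/32)n$ by \eqref{eq:supply}. Counting spans, the number of class 2 customers present at time $0$ is at most a Poisson variable with mean at most $(Y+\xi/32)n$. Likewise, the number of class 1 leftovers is at most a Poisson variable with mean at most $\xi n/16$. By the law of large numbers,
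\begin{equation}\label{eq:ready}
\p(0\text{ is calm})\le\p(\mathcal E)+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: starting the cycle.}
Let $\mathcal F$ be generated by all births and marks, except for the remaining delays and the last-conversation marks of the customers in the reservoir at time $0$. Then $\mathcal E\in\mathcal F$. Given $\mathcal F$, the excepted variables are independent. The remaining delays are exponential with mean $L$, by the memoryless property, and the other marks have their original distributions.

On $\mathcal E$, split the reservoir into $K$ groups, in an $\mathcal F$-measurable way, with sizes $g_j\in[n/\xi,2Yn]$. Let $\mathcal I\subset\mathcal E$ be the event that, for every $j\le K$, the members of group $j$ stay in the reservoir until time $\min\{t_j,2K\}$ and, if $t_j\le2K$,
\begin{itemize}
\item they all call during window $j$,
\item their patience at that call exceeds $1$,
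\item their handling times lie in $[3\rho n/(2g_j),\,2\rho n/g_j]$.
\end{itemize}
Such handling times are at most $\xi$, and they give group $j$ a total work in $[3\rho/2,2\rho]$.

We bound $\p(\mathcal I\mid\mathcal F)$ one group at a time, revealing the departures from the reservoir, with their marks, in order of time. Given $\mathcal F$, the value of $t_j$ for $j\ge2$ is known at time $t_{j-1}+\omega$. In step $j$, the remaining customers must stay until $\min\{t_j,2K\}$, and if $t_j\le2K$ the later groups must stay until $t_j+\omega$. Since $L\ge K(2K+1)$, this has conditional probability at least $e^{-2Yn(2K+1)/L}\ge e^{-2Yn/K}$. Each member of group $j$ then meets the three requirements independently, with probabilities at least $\omega/(2L)$, $1/e$ and $\rho/(4eY)$. Multiplying over all steps gives
\begin{equation}\label{eq:ignite}
\p(\mathcal I)\ge\Big(\frac{\rho\omega}{8e^3YL}\Big)^{2Yn}\p(\mathcal E)=e^{-Cn}\,\p(\mathcal E).
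\end{equation}

\medskip\noindent\emph{Step 4: the cycle persists.}
Put $H:=\lceil e^{(C+1)n}\rceil$. Let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:class1} hold, and that the two bounds $\xi n/4$ in choices (2) and (6) hold for every interval $[i,i+4]$ with $i=0,\dots,H$. By the union bound,
\begin{equation}\label{eq:G}
\p(\mathcal G^c)=O\big(He^{-(2C+3)n}\big)=O\big(e^{-(C+2)n}\big).
\end{equation}

We claim that on $\mathcal I\cap\mathcal G$ all rounds with $t_j\le H$ are good. The regular customers are the typical class 1 customers born after $-T$. The triggers are the calls prescribed in the definition of $\mathcal I$. Assume that $t_j\le H$ and that all earlier rounds are good.

Condition (H0) holds because $0$ is calm and $x\le\xi$. Condition (H2) follows from Lemma~\ref{lem:class1}(i). If $j\le K$, then $t_j+3\le K(1+4\rho)+3\le2K$. If $j>K$, all groups have already left the reservoir. In both cases (H3) holds, and every call made up to time $t_j+3$ by a member of the groups, after time $0$, is a trigger.

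For (H1), we divide the other calls served during $[t_j,t_j+3]$ into four kinds. Each kind receives at most $\xi n/4$ units of service per unit of time in this interval, and the first two receive at most $\xi n/4$ in total.
\begin{itemize}
\item Calls of atypical class 1 customers born after $-T$. Since $W\le1$ on $[-T,t_j)$, their reduced spans meet $[t_j,t_j+3]$, and Lemma~\ref{lem:class1}(ii) applies.
\item Calls for conversations of mean $\tau$. These are covered by choice (6).
\item Calls of leftovers. They occupy at most $\xi n/4$ agents.
\item Last calls of class 2 customers born after time $0$. Suppose that such a customer is not lucky. By Lemma~\ref{lem:run}, he began a $(\rho/2,5)$-run at a time $u\in[0,t_j-2)$, and $W\le\rho/2$ on $[u,u+2]\subset[0,t_j]$. But this interval contains a point $t_i+\omega$ with $i<j$, where $W>\rho/2$. So all these customers are lucky, and by choice (2) they occupy at most $\xi n/4$ agents.
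\end{itemize}
Thus other calls receive at most $\xi n$ units of service during every subinterval of $[t_j,t_j+3]$ of length $1$. This is slightly weaker than (H1) as stated, but it is all that the proof of Lemma~\ref{lem:round} uses: (H1) enters only in Step 3 of Appendix A.2, on an interval of length at most $1$. So round $j$ is good, and the claim follows by induction.

\medskip\noindent\emph{Step 5: calm times are rare.}
Let $\mathcal D$ be the event that $0$ is calm and none of $1,\dots,H$ is calm. Good rounds have length below $2$ and satisfy $W(t_j+\omega)>\rho/2>x$. So Step 4 shows that $\mathcal I\cap\mathcal G\subset\mathcal D$. The translates of $\mathcal D$ by $0,1,\dots,H-1$ are disjoint, and by stationarity they have equal probabilities. Hence $\p(\mathcal D)\le1/H$. By \eqref{eq:ignite} and \eqref{eq:G},
\[
\p(\mathcal E)\le e^{Cn}\big(1/H+\p(\mathcal G^c)\big)=O(e^{-n}).
\]
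Together with \eqref{eq:ready}, this proves \eqref{eq:calm}.

\medskip\noindent\emph{Step 6: losses and abandonments.}
Choose $T'$ such that a class 3 customer has $\ell\le T'$ with probability at least $1-\varepsilon/4$. Consider a class 3 customer born in $[0,1]$ who has $\ell\le T'$ and whose marks contain an $(x,T+1)$-run. If he is not lost, then by Lemma~\ref{lem:run} we have $W\le x$ on $[u,u+T+1]$ for some $u\in[0,T'+1]$. The integer $\lceil u+T\rceil$ is then calm. By \eqref{eq:calm} and stationarity, the probability that some integer in $[0,T+T'+2]$ is calm tends to $0$.

The number of births in $[0,1]$, divided by $n$, is uniformly integrable. So the expected number of class 3 customers born in $[0,1]$ who are not lost is at most $\varepsilon\lambda_3n/2+o(n)$. Classes 1 and 2 make up at most a fraction $\varepsilon/2$ of all customers. Therefore $\liminf_n\mathrm{LP}_n\ge1-\varepsilon$.

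Finally, every lost customer abandons at least once, and the total call rate is at most $n\sum_c\lambda_cK_c/(1-p)$. Hence
\[
\liminf_{n\to\infty}\mathrm{AP}_n\ge\frac{(1-\varepsilon)(1-p)\sum_c\lambda_c}{\sum_c\lambda_cK_c}>0 .
\]
This completes the proof. \qed

\end{document}
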